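# Convergence of independent learners with bounded recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the finite games in which independent learners can converge to a pure Nash equilibrium with probability 1, when each learner recalls only its last few actions and payoffs and all explore at comparable, vanishing rates. Melo and Lopes [10] claimed such convergence for weakly acyclic games, with a recall that grows with the game. We give a rule whose recall does not depend on the game and which converges in every game without *traps*. This class contains all weakly acyclic games, all two-player games with a pure equilibrium, and the classes covered by trial-and-error and satisficing dynamics. We then prove that no bounded-recall rule converges in a larger class. We also show that the recall needed is proportional to the least power $p$ at which the exploration rates are summable. Finally, we present examples separating these classes, and one showing that the claim in [10] fails when $p=\infty$.

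## 1 Introduction

Agents that share an environment often know little about one another. A robot may register what it did and how well this worked, and yet have no access to the choices of the other robots. Claus and Boutilier [4] call such agents *independent learners*, as opposed to *joint-action learners*, which observe the actions of all players.

For joint-action learners a short memory is enough. Young [15] shows that adaptive play converges in weakly acyclic games. Hart and Mas-Colell [7] show that players who know their own payoff functions and recall two plays can reach a pure equilibrium whenever one exists. Chapman et al. [3] study adaptive play with unknown rewards and decaying exploration.

For independent learners the problem is harder. Babichenko [2] proves that their realized actions cannot be made to converge almost surely in almost all games with a pure equilibrium. One therefore lets exploration vanish and asks that the *strategies* converge. Melo and Lopes [10] propose a rule based on the last $m$ actions and payoffs. They state that it converges with probability 1 (w.p.1) in weakly acyclic games, provided that $m$ is large relative to the length of the best-response paths. Josephson and Matros [8] had studied the stochastically stable states of a closely related imitation process.

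Other results cover more games, but give a weaker form of convergence or use more memory. Marden et al. [9] obtain equilibrium play with high probability in weakly acyclic games. Arslan and Yüksel [1] use long learning phases, and Yongacoglu et al. [14] extend this approach to generalized weakly acyclic games. In the trial-and-error learning of Young [16] and Pradelski and Young [11], players keep moods and benchmarks, and pure equilibria are stochastically stable in interdependent games. Taupin et al. [13] discuss decreasing perturbations in that setting. Germano and Lugosi [6], building on Foster and Young [5], obtain almost sure convergence to possibly mixed equilibria in generic games, with test periods of unbounded length.

In this paper we propose *refutation learning*, a rule that uses the same information as the one in [10], and we prove that its class of games cannot be enlarged. Let $\varepsilon_t$ be the exploration rate, and let $p$ be the least integer with $\sum_t\varepsilon_t^p<\infty$. Our results on convergence w.p.1 are as follows, with traps as in Definition 3.1.

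| Exploration | Largest learnable class containing the weakly acyclic games | Recall |
|---|---|---|
| $p=2$ | games without 1-traps | $8$ suffices |
| $3\le p<\infty$ | games without 2-traps (strictly more) | $4p$ suffices; more than $\frac32(p-1)$ is needed |
| $p=\infty$ | none | no finite recall suffices |

For every $p$, including $p=\infty$, we also show that in these classes the frequency of equilibrium plays tends to 1 w.p.1.

Several ingredients are borrowed. Searching at random until satisfied comes from [5, 7], and treating a change in one's own payoff as a signal comes from [16]. Counting the mistakes needed for a transition follows [15]. Storing a state in recent play, and proving impossibility through games that a player cannot tell apart, follow [7]. The new elements are the rule, the notion of trap and the matching converse.

## 2 Background

This section fixes the games, the learners and the notion of convergence.

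### 2.1 Strategic games and Nash equilibria

A game is a tuple $\Gamma=\big(N,(\mathcal A_k),(r_k)\big)$. Each of the $N$ players has a finite set $\mathcal A_k$ of at least two actions and a payoff function $r_k:\mathcal A\to\mathbb R$, where $\mathcal A=\times_k\mathcal A_k$. We write $r_k(u,a_{-k})$ for the payoff of player $k$ when it plays $u$ and the others play as in $a$.

Ties are treated in two ways in the literature, and we cover both.

- Under the *weak convention*, an action is *optimal* for $f:\mathcal A_k\to\mathbb R$ if it maximizes $f$.
- Under the *strict convention*, it is optimal if it is the only maximizer.

A joint action $a$ is an *equilibrium* if each $a_k$ is optimal for $r_k(\cdot,a_{-k})$. Equilibria are thus the pure Nash equilibria under the weak convention and the strict ones under the strict convention. One convention is fixed throughout, and every result holds for both.

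### 2.2 Weakly acyclic and interdependent games

A game is *weakly acyclic* if from every joint action some path leads to an equilibrium, where at each step one player whose action is not optimal switches to a best response. Under the strict convention this is the definition used in [10, 15].

If instead any set of players whose actions are not optimal may switch to arbitrary actions, the game is *generalized weakly acyclic*. Under the weak convention this is the class of [14], which contains the games that are weakly acyclic under better responses.

A game is *interdependent* [16] if, at every joint action, every nonempty proper subset of the players can change the payoff of some outside player by changing its own actions.

### 2.3 Bounded recall and exploration

The game is played at times $t=1,2,\dots$, and the first $m$ joint actions are arbitrary. The *window* $W_k(t)$ lists the pairs $\big(a_k(\tau),r_k(a(\tau))\big)$ for $t-m<\tau\le t$.

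A *rule with recall $m$* specifies, for each finite action set, a map $\varphi$ from windows to distributions over that set. It has no access to the time, the number of players or any internal state. At time $t>m$ the players independently draw *greedy actions* $g_k(t)$ from $\varphi(W_k(t-1))$. Player $k$ *explores* if the action $a_k(t)$ that it actually plays differs from $g_k(t)$. We write $\mathcal F_t$ for the history of greedy and actual actions up to time $t$.

A *schedule* is a nonincreasing sequence $\varepsilon_t\in(0,1]$ with $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Its *exponent* $p\in\{2,3,\dots,\infty\}$ is the least integer with $\sum_t\varepsilon_t^p<\infty$, or $\infty$ if there is none. For example, $t^{-\alpha}$ with $0<\alpha\le1$ has exponent $\lfloor1/\alpha\rfloor+1$.

Exploration is *balanced* if, given $\mathcal F_{t-1}$ and $g(t)$, the actions $a_k(t)$ are independent and, for some constant $\kappa\ge1$,

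$$\varepsilon_t/\kappa\le\mathbb P\left[a_k(t)=u\mid\mathcal F_{t-1},g(t)\right]\le\kappa\varepsilon_t\qquad\text{for all }u\ne g_k(t).$$

Within these bounds the probabilities may depend on the player, the action and the whole history. Such policies are greedy in the limit with infinite exploration (GLIE) [12]. The basic example is *$\varepsilon$-greedy* exploration, in which an independent coin of bias $\varepsilon_t$ replaces $g_k(t)$ by a uniform draw. With $\Lambda=\kappa\sum_k|\mathcal A_k|$, the conditional probability that anyone explores at time $t$ is at most $\Lambda\varepsilon_t$.

A joint action $a$ is *prescribed* at time $t$ if $\varphi(W_k(t))$ is the point mass at $a_k$ for every $k$. A rule *converges w.p.1* in $\Gamma$ if, almost surely, some equilibrium is prescribed at all sufficiently large times. Only finitely many windows occur in a given game, so this is equivalent to almost sure convergence of the players' mixed strategies to an equilibrium.

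### 2.4 Independent adaptive learning

In the rule of Melo and Lopes [10], a player samples $K$ entries of its window and chooses a sampled action with the highest average payoff. Let $L(\Gamma)$ be the largest distance from a joint action to the strict equilibria along best-response paths.

Theorem 3.1 of [10] asserts that, if $\Gamma$ is weakly acyclic and $K\le m/(L(\Gamma)+2)$, then under GLIE exploration every player converges w.p.1 to a best response. We do not use this assertion. Section 4.1 shows that it needs a restriction on the schedule.

## 3 Refutation learning

We now define the rule, prove its convergence and show that the result cannot be extended to more games or more schedules.

### 3.1 Refutation learning process

Fix integers $q\ge1$ and $m\ge4q+4$, and let $M=m-2q$. The *count* of an action is the number of times it appears in the player's window. An action is *established* if its count is at least $m-q$, so at most one action is established.

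An established action $u$ is *refuted* if both of the following hold:

- The first $m-q$ actions in the window equal $u$, and the last $q$ differ from $u$.
- Two plays of the same action in the window gave different payoffs, or some other action paid more than $u$ (at least as much as $u$, under the strict convention).

The rule $\mathsf R(q,m)$ chooses the greedy action as follows.

1. If an action is established and not refuted, choose it.
2. Otherwise, choose uniformly among the actions with count less than $M$.

Since $2M>m$, the second case excludes at most one action. We call an action *available* if the rule gives it positive probability.

The cap $M$ replaces an internal state. A player with no established action cannot acquire one except by exploring, so it keeps varying its action long enough for the others to test their own actions against it.

### 3.2 Convergence of the refutation learning process

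A *face* is a vector $x\in\times_k(\mathcal A_k\cup\{*\})$. Player $k$ is *free* in $x$ if $x_k=*$, and *fixed* otherwise. We write $F(x)$ for the set of joint actions that agree with $x$ on the fixed players. The main result rests on the following definition.

**Definition 3.1 (Trap).** *A fixed player $j$ is* $q$-content *in $x$ if $x_j$ is optimal for $r_j(\cdot,b_{-j})$ for every $b\in F(x)$ and, in addition,*

- *for $q=1$, the number $r_j(b)$ is the same for all $b\in F(x)$;*
- *for $q\ge2$, the function $r_j(\cdot,b_{-j})$ is the same for all $b\in F(x)$.*

*A face is* $q$-closed *if all its fixed players are $q$-content. A* $q$-trap *is a $q$-closed face $x$ such that $F(x)$ contains no equilibrium.*

Let $\mathcal G_q$ be the class of games without $q$-traps. Then $\mathcal G_1\subseteq\mathcal G_2=\mathcal G_3=\cdots$. The face in which everyone is free is $q$-closed, so every game in $\mathcal G_q$ has an equilibrium.

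**Theorem 3.1.** *Let $\Gamma\in\mathcal G_q$ and $m\ge4q+4$. Suppose that all players follow $\mathsf R(q,m)$, with balanced exploration and $\sum_t\varepsilon_t^q=\infty$.*

*(i) The probability that $a(t)$ is an equilibrium tends to 1. Moreover, w.p.1 the fraction of the first $T$ plays that are equilibria tends to 1.*

*(ii) If also $\sum_t\varepsilon_t^{q+1}<\infty$, the rule converges w.p.1.*

Part (i) applies to every schedule with $q=1$ and $m=8$. Part (ii) applies to every schedule of finite exponent $p$ with $q=p-1$ and $m=4p$. The next proposition compares the hypothesis on $\Gamma$ with earlier ones.

**Proposition 3.2.** *The class $\mathcal G_1$ contains all generalized weakly acyclic games, all interdependent games with an equilibrium and all two-player games with an equilibrium.*

PROOF Let $x$ be 1-closed. The actions of its fixed players are optimal throughout $F(x)$, so no path as in Section 2.2 leaves $F(x)$. This proves the first claim.

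Now suppose that the game has an equilibrium. If all players are free, $F(x)$ contains it. If none is free, $x$ is itself an equilibrium. Interdependence excludes every other case.

With two players there remains the case of one fixed player $j$ and one free player. Under the weak convention, $x_j$ and a best response to it form an equilibrium. Under the strict convention, $x_j$ is strictly dominant, so every equilibrium lies in $F(x)$. □

The proof of Theorem 3.1 shows that the process moves between faces at a rate of order $\varepsilon_t^q$, but leaves an equilibrium at a rate of order at most $\varepsilon_t^{q+1}$.

We regard an exploration as a (player, time) pair. An *$n$-cluster* is a set of $n$ explorations that lie within $m$ consecutive times. The first lemma holds for any rule with recall $m$.

**Lemma 3.3.** *Let $C_n=(Nm\Lambda)^n$. For $m\le s<t\le\infty$,*

$$\mathbb P\big[\text{there is an $n$-cluster in }(s,t]\mid\mathcal F_s\big]\le C_n\sum_{s<\tau\le t}\varepsilon_\tau^n .$$

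PROOF At most $(Nm)^n$ candidate clusters have earliest time $\tau$. By conditional independence, successive conditioning and monotonicity of the schedule, each occurs with probability at most $(\Lambda\varepsilon_\tau)^n$. □

For the rest of this subsection we assume the hypotheses of Theorem 3.1.

- A face $x$ is *displayed* at time $t$ if every fixed player $k$ has only the action $x_k$ in its window, and all counts of every free player are at most $M$.
- It is *nearly displayed* if $x_k$ has count greater than $m-q$ for every fixed player $k$, and no free player has an established action.

A joint action is regarded as a face without free players.

**Lemma 3.4.** *If an equilibrium $a^*$ is displayed at time $s$ and there is no $(q+1)$-cluster in $(s,t]$, then $a^*$ is prescribed at all times in $[s,t]$.*

PROOF Let $\tau\in[s,t]$, and assume inductively that $g=a^*$ on $(s,\tau]$. Every individual deviation from $a^*$ in $(\tau-m,\tau]$ is then an exploration after time $s$, so there are at most $q$ of them in total. Hence each $a_k^*$ is established.

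To refute $a_k^*$, player $k$ must have made $q$ deviations itself. Then nobody else deviated, and all payoffs in its window are given by $r_k(\cdot,a_{-k}^*)$. Since $a_k^*$ is optimal for this function, it is not refuted. □

**Lemma 3.5.**

*(a) Suppose that a player is in case 2 of the rule and does not explore from then on. After each further play it has no established action. All its counts are at most $M$ after $m$ plays, and once this bound holds it continues to hold.*

*(b) After any $m$ plays without exploration, some face is displayed. Plays without exploration preserve a displayed face.*

*(c) If $x$ is displayed at time $s$ and there is no $q$-cluster in $(s,t]$, then $x$ is nearly displayed at time $t$.*

PROOF (a) After a play in case 2, the chosen action has count at most $M<m-q$, and no other count has increased. A refuted action is not available and occupies the oldest entry, so its count drops below $m-q$. Thus no action is established, and the player stays in case 2. After $m$ plays, each action in the window had count at most $M$ just after it was last played, and its count has not increased since.

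(b) A player in case 1 plays its established action. That action stays established, and it is not refuted because it is now the most recent one. After $m$ plays it fills the window. Players in case 2 are covered by (a).

(c) For a fixed player $k$, induction shows that the greedy action is always $x_k$, because each window contains fewer than $q$ explorations.

For a free player $k$, suppose that $\tau\in(s,t]$ is the first time at which some action $u$ has count $m-q=M+q$. Let $\tau'$ be the time of any of the last $q$ occurrences of $u$ in $W_k(\tau)$. At least $M+1$ occurrences lie in $(\tau-m,\tau']$. If $\tau'\le s$, they all belong to $W_k(s)$, which is impossible.

Hence $\tau'>s$. In $W_k(\tau'-1)$ no action is established and $u$ has count at least $M$, so playing $u$ at time $\tau'$ was an exploration. These $q$ plays form a $q$-cluster, a contradiction. □

A *move* from a face $x$ either frees a fixed player that is not $q$-content, or fixes a free player at an arbitrary action. A *script* is a finite continuation of the history, listing greedy and actual actions, in which every greedy action is available when it is chosen. Let $L=m(m+2)$.

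**Lemma 3.6.** *Suppose that $x$ is nearly displayed and that $y$ results from $x$ by a move. There is a script of length $L$ that ends with $y$ displayed and has exactly $q$ explorations, made at consecutive times.*

PROOF Unless stated otherwise, each player chooses an available action and does not explore. By Lemma 3.5 and its proof, this preserves the condition that a displayed face imposes on that player. In particular, shorter scripts can be padded to length $L$.

*Preparation.* We use the first $m$ plays to display $x$ with all counts of the free players at most $M-2$. Each fixed player $k$ plays $x_k$.

Suppose that a free player has an action $u$ with count at least $M-1$. It plays another action until the count of $u$ equals $M-2$, which takes at most $m$ plays. Meanwhile no action is established, and all other counts are at most $2q+2\le M-2$, so these plays are available. Once all its counts are at most $M-2$, a free player repeats the oldest action in its window, which leaves the counts unchanged.

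*Freeing player $j$.* After the preparation, any two consecutive actions are available to each free player. The free players can therefore play as in $b$ and then as in $b'$, for any $b,b'\in F(x)$. Since $j$ is not $q$-content, one of the following cases occurs.

1. There are $b,b'$ with $r_j(b)\ne r_j(b')$. Player $j$ plays $x_j$ against both, and then plays some $v\ne x_j$ for $q$ plays.
2. There are $b$ and $v\ne x_j$ with $r_j(v,b_{-j})>r_j(b)$, or $\ge$ under the strict convention. Take $b'=b$. Player $j$ plays $x_j$ once, and then $v$ for $q$ plays.
3. We have $q\ge2$, and there are $b,b'$ and $v\neq x_j$ with $r_j(v,b_{-j})\ne r_j(v,b'_{-j})$. Player $j$ plays $v$ for $q$ plays, the first two against $b$ and $b'$.

Before each play of $v$ the count of $x_j$ exceeds $m-q$, so these are $q$ explorations. After the last one, $x_j$ is refuted. By Lemma 3.5(a), $m$ further plays display $y$. The total length is at most $2m+q+2\le L$.

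*Fixing player $j$ at $u$.* After the preparation, player $j$ can use $m$ plays to replay the actions in its window with any two positions exchanged. During such a round no count exceeds $M-1$, so every action is available. At the end of the round the counts are as before.

At least $2q+2$ entries of the window differ from $u$. Hence at most $m-1$ rounds produce a window whose last $2q+1$ actions differ from $u$.

Player $j$ now plays $u$ for $m$ plays. After $i$ of them, the count of $u$ is at most $M-1$ if $i<M$, and equals $i$ if $i\ge M$. No other count increases. The next play of $u$ is therefore

- available in case 2 of the rule, if $i<M$;
- an exploration, if $M\le i<M+q$;
- available in case 1, if $i\ge M+q$, because $u$ is then established and is the most recent action.

This displays $y$ with exactly $q$ explorations, within $m+(m-1)m+m\le L$ plays. □

Write $H(s,t)=\sum_{s<\tau\le t}\varepsilon_\tau^q$.

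**Lemma 3.7.** *There are $t_0\ge m$ and $\beta>0$ with the following property. For every $s\ge t_0$, given $\mathcal F_s$, with probability at least $\beta$ an equilibrium is displayed at some time $t>s$ with $H(s,t)\le1$.*

PROOF Let $\delta=1/(4C_q)$. Choose $t_0\ge m$ with $\Lambda\varepsilon_{t_0}\le\frac12$ and $L\varepsilon_{t_0}^q\le\delta/2$.

Consider a script from Lemma 3.6 that starts after time $t\ge t_0$. At each step its greedy joint action has probability at least $1/|\mathcal A|$, and the players that should not explore all comply with probability at least $\frac12$. Each required exploration has probability at least $\varepsilon_{t+L}/\kappa$. The script is therefore followed with probability at least $\gamma\varepsilon_{t+L}^q$, where $\gamma=(2|\mathcal A|)^{-L}\kappa^{-q}$.

*One move.* Suppose that $x$ is displayed at time $s\ge t_0$, and let $y$ result from $x$ by a move. Let $\nu$ be the first time with $H(s,\nu)\ge\delta$. Then

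$$H(s,\nu)\le2\delta\qquad\text{and}\qquad\sum_{\tau=s+L}^{\nu}\varepsilon_\tau^q\ge\delta/2.$$

For $s\le t\le\nu-L$, let $E_t$ be the event that $(s,t]$ contains no $q$-cluster and the next $L$ plays follow a script to $y$ as in Lemma 3.6. By Lemmas 3.3, 3.5(c) and 3.6, we have $\mathbb P[E_t\mid\mathcal F_s]\ge\frac12\gamma\varepsilon_{t+L}^q$.

Such a script contains a $q$-cluster, so $E_t$ and $E_{t'}$ are disjoint when $t'\ge t+L$. At most $L$ of these events can thus occur together, and

$$\mathbb P\Big[\bigcup_tE_t\ \Big|\ \mathcal F_s\Big]\ge\frac1L\sum_t\mathbb P[E_t\mid\mathcal F_s]\ge\frac{\gamma\delta}{4L}=:c.$$

So with probability at least $c$, the face $y$ is displayed at some time $t>s$ with $H(s,t)\le2\delta$. This bound is uniform in $s$ and in the history, so it also holds from stopping times.

*A sequence of moves.* From any history at time $s\geq t_0$, with probability at least $2^{-m}$ nobody explores in the next $m$ plays. Some face is then displayed, and $H$ has increased by less than $\delta$.

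Starting from that face, free one player that is not $q$-content at a time. After at most $N$ moves the face is $q$-closed. Since $\Gamma\in\mathcal G_q$, it contains an equilibrium $a^*$. At most $N$ more moves fix the free players at their actions in $a^*$.

All of this happens with probability at least $\beta=2^{-m}c^{2N}$, and $H$ increases by at most $(4N+1)\delta\le1$. □

PROOF OF THEOREM 3.1 For $i\geq1$, let $t_i$ be the first time with $H(t_{i-1},t_i)>1$, and let $I_i=(t_{i-1},t_i]$. These times are deterministic, and $H(t_{i-1},t_i)\le2$. By Lemma 3.7, given $\mathcal F_{t_{i-1}}$, an equilibrium is displayed during $I_i$ with probability at least $\beta$.

*Part (ii).* For every $s$, almost surely an equilibrium is displayed after time $s$. By Lemmas 3.3 and 3.4, the probability of failing to converge is at most $C_{q+1}\sum_{\tau>s}\varepsilon_\tau^{q+1}$. This tends to 0 as $s\to\infty$.

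*Part (i), convergence in probability.* Let $Y_i=0$ if a single equilibrium is prescribed throughout $[t_{i-1},t_i]$, and $Y_i=1$ otherwise. Take $0\le R<i$ and put $h=t_{i-R-1}$. By Lemma 3.4, $Y_i=0$ if an equilibrium is displayed during one of $I_{i-R},\dots,I_{i-1}$ and $(h,t_i]$ contains no $(q+1)$-cluster. Hence

$$\mathbb E[Y_i\mid\mathcal F_h]\le(1-\beta)^R+2(R+1)C_{q+1}\,\varepsilon_h.\tag{1}$$

Letting $i\to\infty$ and then $R\to\infty$ gives $\mathbb E[Y_i]\to0$. For $t\in I_i$, the probability that $a(t)$ is not an equilibrium is at most $\mathbb E[Y_i]+\Lambda\varepsilon_t$, which tends to 0.

*Part (i), frequencies.* Let $\ell_i=t_i-t_{i-1}$. Call $i$ *long* if $\ell_i>t_i/\ln^2t_i$, and *short* otherwise.

We first show that almost surely $Y_i=0$ for all but finitely many long $i$. We may assume that there are infinitely many long indices $i_1<i_2<\cdots$. Put $z_n=\ln t_{i_n}$. Then $z_n-z_{n-1}\ge z_n^{-2}$, and so $z_n^3\ge n-1$. Also,

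$$\varepsilon_{t_{i_n}}^q\le2/\ell_{i_n}\le2z_n^2e^{-z_n}.$$

Thus $\varepsilon_{t_{i_n}}$ decays faster than any power of $n$. For $n\geq2$, apply (1) with $i=i_n$ and $R=\lfloor n/2\rfloor-1$. Since $i_n-R-1\ge i_{\lceil n/2\rceil}$, we obtain $\sum_n\mathbb E[Y_{i_n}]<\infty$, which proves the claim.

Next fix $R$. Let $D_i=Y_i-\mathbb E[Y_i\mid\mathcal F_{t_{i-R-1}}]$ for short $i>R$, and $D_i=0$ otherwise. Along each residue class modulo $R+1$, the $D_i$ are bounded martingale differences. Furthermore,

$$\sum_{i\text{ short}}(\ell_i/t_i)^2\le\sum_i\frac{\ell_i}{t_i\ln^2t_i}\le\sum_{\tau>t_0}\frac1{\tau\ln^2\tau}<\infty.$$

Hence $\sum_i\ell_iD_i/t_i$ converges almost surely, and Kronecker's lemma gives $t_n^{-1}\sum_{i\le n}\ell_iD_i\to0$. Combining this with (1) and the claim on long indices,

$$\limsup_n\ t_n^{-1}\sum_{i\le n}\ell_iY_i\le(1-\beta)^R\quad\text{w.p.1.}$$

Since $R$ is arbitrary, the limit is 0.

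Now let $T\in I_n$ with $n$ large. Either $n$ is long and $Y_n=0$, or $n$ is short and $T\ge t_n/2$. In both cases the number of times $t\le T$ at which $g(t)$ is not an equilibrium is $o(T)$. Finally, the conditional probability of exploration tends to 0, so the martingale strong law shows that $a(t)\ne g(t)$ at only $o(T)$ times. □

### 3.3 Limits of bounded recall

We now show that neither the absence of traps nor the summability condition can be removed, whatever rule is used.

**Theorem 3.8.** *Fix a schedule with exponent $p$. Let $\varphi$ be any rule with recall $m$ that, under $\varepsilon$-greedy exploration, converges w.p.1 in every two-player weakly acyclic game.*

*(i) Then $m>\frac32(p-1)$. In particular, $p$ is finite.*

*(ii) Let $\Gamma$ have a $(p-1)$-trap, and let exploration be balanced. With positive probability, $g(t)$ is an equilibrium at only finitely many times.*

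The proof identifies windows on which $\varphi$ has no choice. A window $w=\big((u_i,\rho_i)\big)_{i=1}^m$ over an action set $B$ is *$q$-compatible* with $u\in B$ if $u$ is optimal for some $f:B\to\mathbb R$ with

$$\#\{i:u_i\ne u\}+\#\{i:\rho_i\ne f(u_i)\}\le q.$$

**Lemma 3.9.** *Let $\varphi$ be as in Theorem 3.8, and let $1\le q<p$. If $w$ is $q$-compatible with $u$, then $\varphi(w)$ is the point mass at $u$.*

PROOF Consider a two-player game with action sets $B$ and $\{0,1,\dots,m,\bot\}$. The payoffs of player 1 are

$$r_1(v,0)=f(v),\qquad r_1(v,i)=\rho_i\quad(1\le i\le m),\qquad r_1(v,\bot)=\mathbb I\{v=u\}.$$

Player 2 receives 1 at $(u,0)$ and at each $(v,\bot)$ with $v\ne u$, and receives 0 elsewhere.

The only pure Nash equilibrium is $(u,0)$, and it is strict under the strict convention. A best response of player 2 leads either to $(u,0)$ or to the start of a path $(v,\bot)\to(u,\bot)\to(u,0)$. The game is therefore weakly acyclic, and almost surely $(u,0)$ is prescribed at all large times.

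In the block $(nm,(n+1)m]$, consider the following event, which concerns only the exploration coins and uniform draws. At the $i$th time of the block:

- the action of player 1 is replaced by $u_i$ if $u_i\ne u$, and is not replaced otherwise;
- the action of player 2 is replaced by $i$ if $\rho_i\ne f(u_i)$, and is not replaced otherwise.

These events are independent across blocks, and each involves at most $q$ replacements. For large $n$ their probabilities are at least a constant times $\varepsilon_{(n+1)m}^q$. These numbers have infinite sum, because $q<p$ and the schedule is monotone. Almost surely, then, infinitely many of the events occur.

After convergence, each such event leaves player 1 with the window $w$. So $\varphi(w)$ is the point mass at $u$. □

PROOF OF THEOREM 3.8 (i) Suppose that $m\le3q/2$ for some integer $q<p$. Write $m=n_0+n_1$ with nonnegative integers $n_0\le q$ and $n_1\le q/2$. Over $B=\{0,1\}$, let $w$ have $n_0$ entries $(0,0)$ and $n_1$ entries $(1,1)$.

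Taking $f(v)=v$ shows that $w$ is $q$-compatible with action 1, since $n_0\le q$. Taking $f(v)=-v$ shows that it is $q$-compatible with action 0, since $2n_1\le q$. This contradicts Lemma 3.9.

(ii) Let $q=p-1$, let $x$ be a $q$-trap and let $b\in F(x)$. Choose $s\ge 2m$ so large that $\Lambda\varepsilon_{s-m}\le\frac12$ and $C_{q+1}\sum_{\tau>s}\varepsilon_\tau^{q+1}\le\frac12$. By Lemma 3.3, with positive probability all plays in $(s-m,s]$ equal $b$ and no $(q+1)$-cluster occurs after $s$. We show that on this event $g(t)\in F(x)$ for all $t>s$.

Assume that this holds on $(s,t]$, where $t\ge s$. In $(t-m,t]$, the fixed players then deviate from $x$ at most $q$ times in total. Let $j$ be a fixed player, and choose $f$ as follows.

- If $q\ge2$, take $f=r_j(\cdot,b_{-j})$.
- If $q=1$ and $j$ has not deviated in the window, take the same $f$.
- If $q=1$ and $j$ has deviated, then no other fixed player has. Take $f=r_j(\cdot,b'_{-j})$, where $b'\in F(x)$ gives the actions of the others at that deviation.

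In every case, Definition 3.1 implies that $x_j$ is optimal for $f$. It also implies that a payoff in $W_j(t)$ can disagree with $f$ only at a time when another fixed player deviates. Hence $W_j(t)$ is $q$-compatible with $x_j$, and Lemma 3.9 gives $g_j(t+1)=x_j$.

This completes the induction. Since $F(x)$ contains no equilibrium, the result follows. □

Theorems 3.1 and 3.8 together give the characterization announced in the introduction.

**Corollary 3.10.** *Under $\varepsilon$-greedy exploration with finite exponent $p$, the following are equivalent for a game $\Gamma$:*

1. *$\Gamma$ has no $(p-1)$-trap.*
2. *The rule $\mathsf R(p-1,4p)$ converges w.p.1 in $\Gamma$.*
3. *Some bounded-recall rule converges w.p.1 in $\Gamma$ and in all two-player weakly acyclic games.*

## 4 Examples

The following games show how the results relate to earlier ones.

### 4.1 Prisoner's dilemma

Consider independent adaptive learning in the prisoner's dilemma, with any $K\le m$ and with $\varepsilon$-greedy exploration at rate $\varepsilon_t=1/\ln(t+2)$. The game is weakly acyclic and the policy is GLIE.

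Since $\sum_n\varepsilon_{nm}^{2m}=\infty$, almost surely there are infinitely many blocks of $m$ plays in which the exploration draws make both prisoners remain silent. After such a block, every sample contains only that action. Both players then put probability at least $1-\varepsilon_t$ on a strictly dominated action.

Their strategies therefore do not converge to best responses, and Theorem 3.1 of [10] is false as stated. By Theorem 3.8(i), no other bounded-recall rule converges w.p.1 in all weakly acyclic games under this schedule. Theorem 3.1(i) above still applies.

### 4.2 Two-player game with ties

Figure 1 adds a row $D$ to an example of Yongacoglu et al. [14]. We use the weak convention.

| | $L$ | $C$ | $R$ |
|---|---|---|---|
| $T$ | 1, 1 | 0, 1 | 0, 1 |
| $M$ | 1, 0 | 1, 0 | 0, 1 |
| $B$ | 1, 0 | 0, 1 | 1, 0 |
| $D$ | −1, 0 | −1, 0 | −1, 0 |

Figure 1: Payoff for the two-player game with ties.

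The only equilibrium is $(T,L)$. Along any path from $(M,C)$ as in Section 2.2, the column player can move only within rows $M$ and $B$, and the row player only within columns $C$ and $R$. The game is thus not generalized weakly acyclic. It is not interdependent either, since the row player's payoff is constant in row $D$.

By Proposition 3.2 the game belongs to $\mathcal G_1$. Hence $\mathsf R(1,8)$ converges w.p.1, for instance with $\varepsilon_t=1/t$.

### 4.3 Four-player game

Each of four players has actions $\{0,1\}$, and $\theta\in\{0,1\}$ is a parameter. If $a_3=0$, players 1 and 2 play matching pennies, with $r_1=\mathbb I\{a_1=a_2\}$ and $r_2=1-r_1$. If $a_3=1$, they receive $r_k=3-a_k$. The remaining payoffs are

$$r_3=\mathbb I\{a_3=a_4\}-\theta\,a_1\,\mathbb I\{a_3\ne a_4\},\qquad r_4=\mathbb I\{a_3=a_4\}.$$

Under either convention, the only equilibrium is $a^*=(0,0,1,1)$, and $(*,*,0,0)$ is a 1-trap. For $\theta=0$ this face is also a 2-trap. The existence of a strict equilibrium is therefore not sufficient for convergence.

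For $\theta=1$ there is no 2-trap. To see this, let $x$ be 2-closed. If player 3 is free, then so is everyone else, because all their payoffs vary with $a_3$. If player 3 is fixed, then so is player 1. In that case $x_3=0$ would force player 2 to be fixed too, giving a pure equilibrium of matching pennies. So $x_3=1$, and optimality forces every fixed player to agree with $a^*$. Thus $F(x)$ always contains $a^*$.

It follows that $\mathcal G_1\ne\mathcal G_2$. With $\theta=1$, the rule $\mathsf R(2,12)$ converges w.p.1 when $\varepsilon_t=t^{-1/2}$. When $\varepsilon_t=1/t$, no bounded-recall rule converges both in this game and in all weakly acyclic games.

Finally, replace the last two payoffs by $r_3=r_4=a_3a_4$. The game is then weakly acyclic under the strict convention, while $(*,*,0,0)$ is a 2-trap under the weak one. By Theorem 3.8(ii), no single bounded-recall rule covers the weakly acyclic games of both conventions. This is why the treatment of ties is a parameter of our rule.

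## 5 Conclusions

We characterized the games in which independent learners with bounded recall and balanced exploration can converge w.p.1 to a pure equilibrium. Traps are the only obstruction, and there are none in two-player games that have an equilibrium. The recall required depends on the exploration schedule and not on the game: it lies between $\frac32(p-1)$ and $4p$.

Our positive results concern a new rule and assume exact payoff observations. They do not cover GLIE policies with incomparable exploration rates, such as Boltzmann exploration can produce. Such policies, the exact constant in the recall bound and useful bounds on the time to convergence remain open.
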